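\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\range}{Ran}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Qualification of Bregman Iteration]{The Qualification of Bregman Iteration with Strongly Convex Regularisation Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47A52; 65J20; 65K10}
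\keywords{Linear inverse problems; Bregman iteration; inverse scale space; source conditions; saturation}

\begin{abstract}
We study the Bregman iteration and its linearised variant, both with constant step size, and the inverse scale space flow for linear ill-posed equations on Hilbert spaces. The regularisation term is assumed to be strongly convex, and its Bregman distance at the true solution is assumed to lie locally between two multiples of the squared norm with ratio $\kappa>1$. We determine the qualification $\nu_*(\kappa)$ of the three methods on this class. It lies strictly between $1/2$ and $1$, is computed from the lowest eigenvalue of a one-dimensional Schr\"odinger operator, and behaves like $1/2+\pi^2/\log^2\kappa$ for large $\kappa$. Source conditions of order $1/2<\nu<\nu_*(\kappa)$ imply the classical convergence rates, also with the discrepancy principle. No better exponent holds on the whole class, whatever the order of the source condition and whatever the stopping rule. In contrast to the quadratic case, these methods thus saturate earlier than Tikhonov regularisation.
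\end{abstract}

\maketitle

\section{Introduction}

The classical theory of a linear ill-posed equation
\[
Fu=v^\delta
\]
with noise level $\delta$ ranks regularisation methods by their \emph{qualification}. This is the supremum of all $\nu$ for which the condition $u^\dagger\in\range(F^*F)^\nu$ on the true solution guarantees that the reconstruction $u^\delta$ satisfies
\begin{equation}\label{eq:rate}
\norm{u^\delta-u^\dagger}\lesssim\delta^{\frac{2\nu}{2\nu+1}}.
\end{equation}
Quadratic Tikhonov regularisation has qualification $1$. Stationary iterated Tikhonov regularisation, the Landweber iteration, and their continuous limit all have infinite qualification~\cite{EHN}, which is one of the standard arguments in favour of iterating.

The part of this picture that concerns Tikhonov regularisation has been carried over to convex regularisation terms $\Reg$. The source condition then reads
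\begin{equation}\label{eq:source}
\xi^\dagger\in\partial\Reg(u^\dagger)\cap\range(F^*F)^\nu,
\end{equation}
and errors are estimated through the Bregman distance
\[
\D_{\xi^\dagger}(u,u^\dagger)=\Reg(u)-\Reg(u^\dagger)-\ip{\xi^\dagger}{u-u^\dagger}.
\]
The case $\nu=1/2$ is due to~\cite{BurOsh04} and the case $\nu=1$ to~\cite{Res05}; see also~\cite{Gra13}. Our starting point is the paper~\cite{Gra20} by Grasmair, which treats all $0<\nu\le1$. In particular, it yields~\eqref{eq:rate} in this whole range if $\Reg$ is strongly convex and has a Lipschitz continuous gradient.

The three other methods have non-quadratic versions as well: the Bregman iteration~\cite{OBGXY}, the linearised Bregman iteration or dual gradient method~\cite{YOGD,Jin22}, and the inverse scale space flow~\cite{BGOX}. Convergence rates for these were derived in~\cite{BRH,FLR,FriGra,Jin22,Jin24}. Unless additional structure such as sparsity is present, these results correspond to $\nu\le1/2$. Higher order rates were obtained in~\cite{SprHoh}, but only for a fixed number of Bregman steps with a regularisation parameter tending to zero. For the usual situation, where the stopping time is the regularisation parameter, we know of no published result that decides whether~\eqref{eq:source} implies~\eqref{eq:rate} for $\nu>1/2$.

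\subsection{Summary of results}

We show that the answer depends on the shape of $\Reg$ at the true solution. Assume that, for $u$ close to $u^\dagger$,
\begin{equation}\label{eq:cond}
\frac m2\norm{u-u^\dagger}^2\le\D_{\xi^\dagger}(u,u^\dagger)\le\frac L2\norm{u-u^\dagger}^2
\qquad\text{with}\qquad\frac Lm\le\kappa.
\end{equation}
In the estimates for Tikhonov regularisation, constants of this kind have no influence on the exponent. For the iterative methods, they determine the qualification.

For $1/2<\nu<1$ and $a>0$, let $\Lambda_\nu(a)$ be the lowest eigenvalue of the operator
\begin{equation}\label{eq:schr}
\mathcal S_{\nu,a}=-a\frac{d^2}{d\sigma^2}+\frac{\sinh^2\sigma}{a}+(2-2\nu)\cosh\sigma+a\Bigl(\nu-\frac12\Bigr)^2
\end{equation}
on $L^2(\R)$. We put $\ell_\nu(a):=\Lambda_\nu(a)/(2\nu-1)$ and
\begin{equation}\label{eq:K}
K(\nu):=\sup_{a>0}\ \ell_\nu(a)\bigl(\ell_\nu(a)-a\nu\bigr),
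\qquad
\nu_*(\kappa):=\sup\{\nu:K(\nu)>\kappa\}.
\end{equation}
The next statement collects Corollary~\ref{co:nu} and Theorems~\ref{th:rates} and~\ref{th:sat}. The methods, including the usual step size restriction for the linearised iteration, are defined in Section~\ref{se:prel}.

\begin{theorem}\label{th:main}
Let $\kappa>1$, and let $u^\delta(t)$ be the result at time $t$ of the inverse scale space flow, or of the Bregman or linearised Bregman iteration with constant step size.
\begin{itemize}
\item Let $1/2<\nu<\nu_*(\kappa)$. If $\Reg$ is strongly convex and satisfies~\eqref{eq:source} and~\eqref{eq:cond}, then the rate~\eqref{eq:rate} holds, both for $t\sim\delta^{-2/(2\nu+1)}$ and for the discrepancy principle.
\item Let $\nu_*(\kappa)<\nu<1$, and let $F$ be compact with positive singular values satisfying $\sigma_{j+1}/\sigma_j\to1$. Then there exist $u^\dagger$ and a strongly convex $\Reg$ with Lipschitz continuous gradient such that~\eqref{eq:cond} and the source conditions of \emph{all} orders hold, but for all small $\delta$
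\[
\sup_{\norm{v^\delta-Fu^\dagger}\le\delta}\ \inf_t\ \norm{u^\delta(t)-u^\dagger}\gtrsim\delta^{\frac{2\nu}{2\nu+1}}.
\]
\item We have $\frac12+\frac1{1+\sqrt\kappa}\le\nu_*(\kappa)<1$, and
\[
\nu_*(\kappa)=\frac12+\frac{\pi^2+o(1)}{\log^2\kappa}\qquad\text{as }\kappa\to\infty.
\]
\end{itemize}
\end{theorem}

For the problems in the second item, Tikhonov regularisation converges with the rate $\delta^{2/3}$ by~\cite{Gra20}. It is therefore faster, by a power of $\delta$, than the optimally stopped iteration. If no bound on $\kappa$ is imposed, then no exponent larger than the known exponent $1/2$ can be guaranteed for the iteration. We do not decide the endpoint $\nu=\nu_*(\kappa)$.

Both directions rest on one sharp Hardy type inequality. For the rates we combine it with quadratic constraints on the nonlinearity, in the spirit of the Popov criterion and of~\cite{LRP}. For the lower bound we show that its extremal function generates a self-similar trajectory of a convex functional. Prescribing a trajectory first and interpolating the functional afterwards is an idea that we borrow from performance estimation~\cite{THG}. The slow drift of this trajectory through infinitely many directions is related to Baillon's example~\cite{Bai} of a gradient flow that does not converge strongly.

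\section{Mathematical preliminaries}\label{se:prel}

Throughout, $F\colon U\to V$ is a bounded linear operator between real Hilbert spaces, and $\Reg\colon U\to(-\infty,+\infty]$ is proper, lower semi-continuous, and $\mu$-strongly convex for some $\mu>0$. Thus the gradient of the conjugate $\Reg^*$ is Lipschitz continuous with constant $1/\mu$. We write $v^\dagger=Fu^\dagger$ and assume that $\norm{v^\delta-v^\dagger}\le\delta$. The notation $A\sim B$ means that $A\lesssim B\lesssim A$. For standard facts from convex analysis we refer to~\cite{BauCom}.

\begin{definition}
The functional $\Reg$ is \emph{$\kappa$-conditioned at $u^\dagger$}, if there are $\xi^\dagger\in\partial\Reg(u^\dagger)$ and $0<m\le L$ such that~\eqref{eq:cond} holds in a neighbourhood of $u^\dagger$.
\end{definition}

It is convenient to centre the conjugate at $\xi^\dagger$ and to define
\[
\psi(e):=\Reg^*(\xi^\dagger+e)-\Reg^*(\xi^\dagger)-\ip{u^\dagger}{e},
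\qquad\text{so that}\qquad
\psi^*(g)=\D_{\xi^\dagger}(u^\dagger+g,u^\dagger).
\]
For $g=\nabla\psi(e)$ we have
\begin{equation}\label{eq:fenchel}
\ip eg=\psi(e)+\psi^*(g)
\qquad\text{and}\qquad
\psi(e)\ge\frac\mu2\norm g^2.
\end{equation}

\subsection{The three methods}

All the methods can be written in the form
\begin{equation}\label{eq:method}
\dot\omega^\delta(t)=v^\delta-Fu^\delta(\hat t),\qquad
u^\delta(t)=\nabla\Reg^*\bigl(F^*\omega^\delta(t)\bigr),\qquad
\omega^\delta(0)=0.
\end{equation}
\begin{itemize}
\item For $\hat t=t$ this is the \emph{inverse scale space flow}. Here we put $h=0$.
\item For $\hat t=h\lceil t/h\rceil$ with $h>0$ this is the \emph{Bregman iteration}. At multiples $t$ of $h$, the next iterate $u^\delta(t+h)$ minimises
\[
\frac h2\norm{Fu-v^\delta}^2+\Reg(u)-\ip{F^*\omega^\delta(t)}{u}.
\]
\item For $\hat t=h\lfloor t/h\rfloor$ with $h>0$ this is the \emph{linearised Bregman iteration}. Here we always assume that $h\norm F^2\le\mu$.
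\end{itemize}
A \emph{grid time} is a non-negative integer multiple of $h$ for the iterations, and any $t\ge0$ for the flow. The methods are stopped at grid times only. They are the gradient flow, the proximal point method, and the gradient method for
\[
\Phi(\omega):=\Reg^*(F^*\omega)-\ip{v^\delta}{\omega},
\]
whose gradient at $\omega^\delta(t)$ is the residual $r^\delta(t):=Fu^\delta(t)-v^\delta$. If $\xi^\dagger=F^*\omega^\dagger$, we write
\[
w^\delta:=\omega^\delta-\omega^\dagger,\qquad e^\delta:=F^*w^\delta,\qquad g^\delta:=u^\delta-u^\dagger=\nabla\psi(e^\delta).
\]
The superscript is omitted for exact data.

\subsection{Basic estimates}

The following estimates are of a standard type (cf.~\cite{Bre,BRH,Jin22}). We include a proof that covers all three methods.

\begin{lemma}\label{le:basic}
Let $S<T$ be grid times and $\Theta=T-S$. Then $\norm{r^\delta(T)}\le\norm{r^\delta(S)}$ and
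\begin{equation}\label{eq:descent}
\Phi(\omega^\delta(T))+\Theta\norm{r^\delta(T)}^2\le\Phi(\omega^\delta(S)).
\end{equation}
If $\xi^\dagger=F^*\omega^\dagger$, then moreover
\begin{equation}\label{eq:basic}
2\Theta\,\psi(e^\delta(T))+\Theta^2\norm{r^\delta(T)}^2\le\bigl(\norm{w(S)}+\delta S\bigr)^2+\delta^2\Theta^2.
\end{equation}
\end{lemma}

\begin{proof}
It is enough to treat the iterations, because the explicit Euler scheme converges to the flow as $h\to0$. We use the index $k$ for values at time $kh$.

For the Bregman iteration we have $\omega_k=\omega_{k+1}+hr_{k+1}$. The convexity of $\Phi$ gives $\norm{r_{k+1}}\le\norm{r_k}$ and $\Phi_k-\Phi_{k+1}\ge h\norm{r_{k+1}}^2$. For the linearised iteration we have $\omega_{k+1}=\omega_k-hr_k$, and $\nabla\Phi$ is Lipschitz continuous with constant $1/h$. Hence the step is a non-expansive map, which gives $\norm{r_{k+1}}\le\norm{r_k}$, and
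\begin{equation}\label{eq:explicit}
\Phi_k-\Phi_{k+1}\ge h\ip{r_{k+1}}{r_k}+\frac h2\norm{r_k-r_{k+1}}^2=\frac h2\bigl(\norm{r_k}^2+\norm{r_{k+1}}^2\bigr).
\end{equation}
This proves~\eqref{eq:descent} in both cases.

Expanding the square and using convexity, together with~\eqref{eq:explicit} in the linearised case, we obtain
\[
\norm{\omega_{k+1}-\omega^\dagger}^2+2h\bigl(\Phi_{k+1}-\Phi(\omega^\dagger)\bigr)+h^2\norm{r_{k+1}}^2\le\norm{\omega_k-\omega^\dagger}^2.
\]
We sum over the steps between $S$ and $T$ and bound $\Phi_{k+1}$ from below by~\eqref{eq:descent}. The result is
\[
\norm{w^\delta(T)}^2+2\Theta\bigl(\Phi(\omega^\delta(T))-\Phi(\omega^\dagger)\bigr)+\Theta^2\norm{r^\delta(T)}^2\le\norm{w^\delta(S)}^2.
\]
Here $\Phi(\omega^\delta)-\Phi(\omega^\dagger)\ge\psi(e^\delta)-\delta\norm{w^\delta}$ and $\norm{w^\delta}^2-2\Theta\delta\norm{w^\delta}\ge-\delta^2\Theta^2$. Finally, the steps of both iterations are non-expansive, and the noise changes each of them by at most $h\delta$. Thus $\norm{w^\delta(S)}\le\norm{w(S)}+\delta S$, and~\eqref{eq:basic} follows.
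\end{proof}

With $S=0$, the estimate~\eqref{eq:basic} gives the known rate $\delta^{1/2}$. To improve on it, we need a decay rate for the dual error $w(S)$.

\section{A Hardy type inequality}

In this and the next two sections we assume that $1/2<\nu<1$ and abbreviate
\[
b:=\nu-\frac12,\qquad\beta:=2\nu-1=2b,\qquad n:=2-\beta.
\]
For a function $\varphi$ on $[0,\infty)$ let
\[
\begin{aligned}
I(\varphi)&:=\int_0^\infty z^{\beta-1}\varphi^2\,dz,&\qquad M(\varphi)&:=\int_0^\infty z^\beta\varphi^2\,dz,\\
N(\varphi)&:=\int_0^\infty z^\beta(\varphi')^2\,dz,& W(\varphi)&:=\int_0^\infty z^{\beta+1}(\varphi')^2\,dz.
\end{aligned}
\]

The potential in~\eqref{eq:schr}, which is of the type studied in~\cite{Raz}, is even, convex, and grows exponentially. Hence $\Lambda_\nu(a)$ is a simple eigenvalue and depends analytically on $a$, see~\cite[Ch.~VII]{Kato}. Its eigenfunction $\chi$ can be chosen positive and even. Since ground states for convex potentials are log-concave~\cite[Thm.~6.1]{BraLie}, the function
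\[
\rho(\sigma):=\exp\Bigl(-\frac{\cosh\sigma}{a}\Bigr)\chi(\sigma)
\]
is positive, even, and log-concave. We define
\begin{equation}\label{eq:E}
E(z):=\int_\R k(z,\sigma)\rho(\sigma)\,d\sigma,\qquad
k(z,\sigma):=z^{1-\beta}\exp\Bigl(\frac{n\sigma}2-z\mathrm e^\sigma\Bigr),
\end{equation}
and normalise $\chi$ such that $I(E)=1$. As $\rho$ decays doubly exponentially, the function $z^{\beta-1}E(z)$ is positive and smooth on $[0,\infty)$ and decays, with all its derivatives, faster than any power.

\begin{lemma}\label{le:hardy}
Let $a$, $\theta>0$, and let $\varphi$ be locally absolutely continuous on $[0,\infty)$ with $\varphi(0)=0$. Then
\begin{equation}\label{eq:hardy}
\Lambda_\nu(a)I(\varphi)\le\theta N(\varphi)+\theta^{-1}M(\varphi)+aW(\varphi).
\end{equation}
Equality holds for $\theta=1$ and $\varphi=E$.
\end{lemma}

\begin{proof}
Differentiation of $k$ shows that
\begin{gather*}
-z^{1-\beta}\partial_z(z^\beta\partial_zk)=\mathrm e^\sigma\Bigl(\frac n2+\partial_\sigma\Bigr)k,\qquad
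zk=\mathrm e^{-\sigma}\Bigl(\frac n2-\partial_\sigma\Bigr)k,\\
-z^{1-\beta}\partial_z(z^{\beta+1}\partial_zk)=(b^2-\partial_\sigma^2)k.
\end{gather*}
In terms of $\rho$, the eigenvalue equation for $\chi$ reads
\[
-a\rho''+ab^2\rho+n\rho\cosh\sigma-2(\rho\sinh\sigma)'=\Lambda_\nu(a)\rho.
\]
An integration by parts in $\sigma$ therefore yields
\begin{equation}\label{eq:EL}
-\bigl(z^\beta(1+az)E'\bigr)'+z^\beta E=\Lambda_\nu(a)z^{\beta-1}E.
\end{equation}
Testing with $E$ gives the claimed equality, because $z^\beta(1+az)EE'$ vanishes at $0$ and at $\infty$.

By a dilation of $\varphi$, it suffices to prove~\eqref{eq:hardy} for $\theta=1$. If $\varphi$ has compact support in $(0,\infty)$, then~\eqref{eq:EL} shows that the difference of the two sides equals
\[
\int_0^\infty z^\beta(1+az)E^2\bigl((\varphi/E)'\bigr)^2\,dz\ge0.
\]
A general $\varphi$ with finite right hand side can be cut off linearly on $[\eps,2\eps]$ and on $[1/\eps,2/\eps]$. The resulting errors tend to zero with $\eps$, because $M(\varphi)<\infty$ and, by the Cauchy--Schwarz inequality, $\varphi(z)^2=o(z^{1-\beta})$ as $z\to0$.
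\end{proof}

\begin{lemma}\label{le:K}
The supremum defining $K(\nu)$ is attained, and $K(\nu)>(n/\beta)^2$. The function $K$ is strictly decreasing, and
\[
K(\nu)=1+(8+o(1))(1-\nu)\ \text{ as }\nu\to1,\qquad
\log K(\nu)=\frac{\pi+o(1)}{\sqrt{\nu-1/2}}\ \text{ as }\nu\to\frac12.
\]
\end{lemma}

\begin{proof}
We begin with three estimates for $\Lambda=\Lambda_\nu(a)$. The function $z^{1-\beta}\mathrm e^{-z}$ satisfies $N+M=nI$ and $W=(b^2+n/4)I$. Thus Lemma~\ref{le:hardy} gives
\begin{equation}\label{eq:Lup}
\Lambda\le n+a(b^2+n/4).
\end{equation}
Next, the function $\tilde\chi=\exp(-\cosh(\sigma)/a)/\cosh(\sigma/2)$ satisfies
\[
\frac{\mathcal S_{\nu,a}\tilde\chi}{\tilde\chi}=n+a\Bigl(b^2+\frac14\Bigr)+2(1-\beta)\sinh^2\frac\sigma2-\frac a2\tanh^2\frac\sigma2.
\]
Pairing $\mathcal S_{\nu,a}\tilde\chi$ with $\chi>0$, we obtain
\begin{equation}\label{eq:Llow}
\Lambda\ge n+a(b^2+1/4)\qquad\text{for }a\le4(1-\beta).
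\end{equation}
Finally, write $\Lambda=a(b^2+\mathcal E)$. After the substitution $\sigma=s\log a$, the number $\mathcal E\log^2a$ is the lowest eigenvalue of $-d^2/ds^2$ plus a non-negative potential. As $a\to\infty$, this potential tends uniformly to $0$ on $\lvert s\rvert\le1-\eps$ and to $\infty$ on $\lvert s\rvert\ge1+\eps$. Comparison with square wells shows that, uniformly in $\nu$,
\begin{equation}\label{eq:well}
\mathcal E=\frac{\pi^2+o(1)}{(2\log a)^2}\qquad\text{as }a\to\infty.
\end{equation}

The expression to be maximised in~\eqref{eq:K} is
\begin{equation}\label{eq:obj}
\frac{\Lambda(\Lambda-a\nu\beta)}{\beta^2}=\frac{a^2}{\beta^2}(\mathcal E+b^2)(\mathcal E-b-b^2).
\end{equation}
It is negative for large $a$ by~\eqref{eq:well}. By~\eqref{eq:Lup} and~\eqref{eq:Llow}, it tends to $(n/\beta)^2$ as $a\to0$, and it exceeds this value for small $a$, since $2(b^2+1/4)-\nu\beta=1/2-b>0$. This proves the first two assertions.

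Let now $a$ be a maximiser. Then $\mathcal E>b>\beta^2/4$ and $\ell_\nu(a)=a(\beta/4+\mathcal E/\beta)$. If we decrease $\nu$ and keep $a$ fixed, then $\mathcal E$ increases. As $s\mapsto s/4+\mathcal E/s$ is decreasing on $(0,\beta]$, both $\ell_\nu(a)$ and $\ell_\nu(a)-a\nu$ increase strictly. Hence $K$ is strictly decreasing.

From~\eqref{eq:Lup} we get $0<\Lambda-a\nu\beta/2\le n+a(1-\beta)/2$. For $\nu$ close to $1$ it follows that
\[
n^2<\beta^2K(\nu)\le\Bigl(n+\frac{a(1-\beta)}2\Bigr)^2-\frac{(a\nu\beta)^2}4\le\frac{n^2}{1-(1-\beta)^2/(\nu\beta)^2},
\]
which gives the expansion at $\nu=1$.

Let now $b\to0$ and fix $0<\eps<1$. The choice $2\log a=(1-\eps)\pi/\sqrt b$ in~\eqref{eq:well} and~\eqref{eq:obj} shows that $K(\nu)\ge c_\eps a^2$ with some $c_\eps>0$. Conversely, a maximiser satisfies $\mathcal E>b$, and hence $2\log a\le(1+\eps)\pi/\sqrt b$ for small $b$. Since $K(\nu)\le(2+a)^2/\beta^2$ by~\eqref{eq:Lup}, the last assertion follows.
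\end{proof}

By inverting these relations we obtain the following.

\begin{corollary}\label{co:nu}
For $\kappa>1$ we have $\frac12+\frac1{1+\sqrt\kappa}\le\nu_*(\kappa)<1$. If $\nu<\nu_*(\kappa)$, then $K(\nu)>\kappa$, and if $\nu>\nu_*(\kappa)$, then $K(\nu)<\kappa$. Moreover,
\[
\lim_{\kappa\to1}\frac{1-\nu_*(\kappa)}{\kappa-1}=\frac18
\qquad\text{and}\qquad
\lim_{\kappa\to\infty}\Bigl(\nu_*(\kappa)-\frac12\Bigr)\log^2\kappa=\pi^2.
\]
\end{corollary}

\section{Higher order rates}

We first turn Lemma~\ref{le:hardy} into an estimate for the linear equation $\dot w=-F\gamma$ with an arbitrary input $\gamma$. The regularisation term enters only afterwards.

\begin{lemma}\label{le:linear}
Let $0<m\le L$ with $L/m<K(\nu)$. Then there are $a$, $\ell$, $\theta$, $\eps>0$ with
\begin{equation}\label{eq:param}
\theta<\ell m\qquad\text{and}\qquad L/\theta<\ell-a\nu
\end{equation}
and the following property. Let $w_0\in\range(FF^*)^b$, let $\gamma\colon[0,T]\to U$ be piecewise continuous, and put $w(t)=w_0-F\int_0^t\gamma$ and $e=F^*w$. Then
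\begin{multline}\label{eq:linear}
\eps\int_0^Tt^{\beta-1}\norm w^2\,dt+2\ell\int_0^Tt^\beta\ip e\gamma\,dt\\
\le\int_0^Tt^\beta\Bigl(\theta\norm\gamma^2+\frac{\norm e^2}\theta+at\norm{F\gamma}^2\Bigr)dt+\frac a{2L}T^{\beta+1}\norm{e(T)}^2+C,
\end{multline}
where $C$ does not depend on $T$ or $\gamma$.
\end{lemma}

\begin{proof}
Choose $a>0$ and $0<\ell<\ell_\nu(a)$ with $\ell(\ell-a\nu)>L/m$. Then choose $\theta$ satisfying~\eqref{eq:param}, and $\eps>0$ with $\beta\ell+\eps<\Lambda_\nu(a)$. For solutions of $\dot w=-F\gamma$ on $[0,\infty)$ we write
\[
\mathcal I:=\int_0^\infty t^{\beta-1}\norm w^2\,dt,\qquad
\mathcal J:=\int_0^\infty t^\beta\Bigl(\theta\norm\gamma^2+\frac{\norm{F^*w}^2}\theta+at\norm{F\gamma}^2\Bigr)dt.
\]
We need two observations.

First, if $w(0)=0$, then $\Lambda_\nu(a)\mathcal I\le\mathcal J$. To see this, represent $F^*F$ as multiplication by a function $\lambda\ge0$ on an $L^2$-space. At almost every point where $\lambda>0$, apply~\eqref{eq:hardy} to $\varphi(t)=\int_0^t\gamma$ with $\theta/\lambda$ in place of $\theta$. Then multiply by $\lambda$ and integrate.

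Second, if $c>0$ and $w(t)=\exp(-ctFF^*)w(0)$, $\gamma=cF^*w$, with $w(0)\in\range(FF^*)^b$, then $\mathcal I$ and $\mathcal J$ are finite. This follows from the spectral theorem, as $\int_0^\infty(\lambda t)^{\beta+j}\mathrm e^{-2c\lambda t}\,dt/t$ is finite and independent of $\lambda>0$ for $j=0,1,2$.

We now extend the given solution to $t>T$ by setting $\gamma=e/L$. Since $\range F\subset\range(FF^*)^b$, we have $w(T)\in\range(FF^*)^b$, and thus $\mathcal I$ and $\mathcal J$ are finite for the extension. We apply the first observation to $w(t)-\exp(-tFF^*)w_0$. As $\mathcal I^{1/2}$ and $\mathcal J^{1/2}$ are seminorms, we obtain $(\Lambda_\nu(a)\mathcal I)^{1/2}\le\mathcal J^{1/2}+C$, and therefore
\begin{equation}\label{eq:IJ}
(\beta\ell+\eps)\mathcal I\le\mathcal J+C
\end{equation}
with constants that are independent of $T$ and $\gamma$.

Let $J:=\int_T^\infty t^\beta\norm e^2\,dt$. We have $\frac d{dt}\norm w^2=-2\ip e\gamma$ for all $t$, and $\frac d{dt}\norm e^2=-2L\norm{F\gamma}^2$ for $t>T$. Integration by parts gives
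\[
\beta\mathcal I=2\int_0^Tt^\beta\ip e\gamma\,dt+\frac{2J}L,\qquad
\int_T^\infty t^{\beta+1}\norm{F\gamma}^2\,dt=\frac{\nu J}L+\frac{T^{\beta+1}}{2L}\norm{e(T)}^2.
\]
Inserting this in~\eqref{eq:IJ}, we arrive at~\eqref{eq:linear} with the additional term
\[
\Bigl(\frac{\ell-a\nu}L-\frac1\theta+\frac{\ell L-\theta}{L^2}\Bigr)J
\]
on the left hand side. This term is non-negative by~\eqref{eq:param}.
\end{proof}

\begin{theorem}\label{th:rates}
Assume that the strongly convex functional $\Reg$ is $\kappa$-conditioned at $u^\dagger$ and that~\eqref{eq:source} holds with $1/2<\nu<\nu_*(\kappa)$. Then each of the three methods satisfies
\begin{equation}\label{eq:error}
\norm{u^\delta(t)-u^\dagger}\le C\bigl(t^{-\nu}+\delta\sqrt t\bigr)
\end{equation}
for all $\delta\ge0$ and all grid times $t>0$. Moreover,
\[
\norm{u^\delta(t_\delta)-u^\dagger}\lesssim\delta^{\frac{2\nu}{2\nu+1}}\qquad\text{as }\delta\to0,
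\]
if either $t_\delta\sim\delta^{-2/(2\nu+1)}$, or $t_\delta$ is the first grid time with $\norm{r^\delta(t_\delta)}\le\tau\delta$ for a fixed $\tau>1$.
\end{theorem}

\begin{proof}
The source condition allows us to write $\xi^\dagger=F^*\omega^\dagger$ with $\omega^\dagger\in\range(FF^*)^b$. We first consider exact data and show that
\begin{equation}\label{eq:dual}
\norm{w(t)}\lesssim(1+t)^{-b}.
\end{equation}
We have $\dot w=-F\gamma$ with $\gamma(t)=g(\hat t)$. At grid times put
\[
p(t):=\psi(e(t))+\frac h2\norm{r(t)}^2,
\]
and interpolate linearly between them if $h>0$. By~\eqref{eq:basic} with $S=0$ we have $p(t)\lesssim(1+t)^{-1}$. We claim that there is a grid time $t_0$ such that, almost everywhere,
\begin{align}
\norm{F\gamma}^2&\le-\dot p&&\text{for }t>0,\label{eq:p1}\\
\norm e^2&\le2Lp&&\text{for }t\ge t_0,\label{eq:p2}\\
\ip e\gamma&\ge p+\frac m2\norm\gamma^2+3h\dot p&&\text{for }t\ge t_0.\label{eq:p3}
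\end{align}

For exact data, $\psi(e)$ and $\Phi(\omega)$ differ by a constant. Thus~\eqref{eq:p1} is an identity for the flow. For the Bregman iteration it follows from~\eqref{eq:descent} and the monotonicity of the residual, and for the linearised iteration from~\eqref{eq:explicit}.

Assume that~\eqref{eq:cond} holds for $\norm{u-u^\dagger}\le R$. Then $\psi(e)\ge\max_{0\le s\le R}(s\norm e-Ls^2/2)$, so that $\norm e^2\le2L\psi(e)$ as soon as $\psi(e)\le LR^2/2$. This gives~\eqref{eq:p2} at all large grid times, and by convexity also between them.

By~\eqref{eq:fenchel} we have $\gamma(t)\to0$, and hence $\psi^*(\gamma)\ge\frac m2\norm\gamma^2$ for large $t$. Since $e(t)=e(\hat t)-(t-\hat t)F^*F\gamma$, we obtain
\[
\ip e\gamma\ge\psi(e(\hat t))+\psi^*(\gamma)-h\norm{F\gamma}^2\ge p(\hat t)+\frac m2\norm\gamma^2-\frac{3h}2\norm{F\gamma}^2.
\]
Together with $p(\hat t)\ge p(t)+h\dot p(t)$ and~\eqref{eq:p1}, this proves~\eqref{eq:p3}.

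We insert these estimates in~\eqref{eq:linear}. For $T\ge t_0$, an integration by parts shows that
\[
\int_0^Tt^{\beta+1}\norm{F\gamma}^2\,dt+\frac{T^{\beta+1}}{2L}\norm{e(T)}^2\le2\nu\int_0^Tt^\beta p\,dt.
\]
The last term in~\eqref{eq:p3} contributes only a constant, because $\beta<1$ and thus
\[
-\int_0^Tt^\beta\dot p\,dt\le\beta\int_0^\infty t^{\beta-1}p\,dt<\infty.
\]
The same is true of the integrals over $[0,t_0]$. Hence
\[
\int_0^T\Bigl(\eps t^{\beta-1}\norm w^2+(\ell m-\theta)t^\beta\norm\gamma^2+2\Bigl(\ell-a\nu-\frac L\theta\Bigr)t^\beta p\Bigr)dt
\]
is bounded independently of $T$. All three coefficients are positive by~\eqref{eq:param}. In view of~\eqref{eq:p2}, it follows that
\[
T^\beta\norm{w(T)}^2=\beta\int_0^Tt^{\beta-1}\norm w^2\,dt-2\int_0^Tt^\beta\ip e\gamma\,dt
\]
is bounded as well, which is~\eqref{eq:dual}.

For noisy data we apply~\eqref{eq:basic} with $T=t$ and the largest grid time $S\le t/2$. This yields
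\begin{equation}\label{eq:psinoise}
\psi(e^\delta(t))\lesssim t^{-2\nu}+\delta^2t.
\end{equation}
With~\eqref{eq:fenchel} we obtain~\eqref{eq:error} and the rate for the a priori choice.

For the discrepancy principle, take a grid time $S\sim\delta^{-2/(2\nu+1)}$. Then $\norm{w(S)}\lesssim\delta S$ by~\eqref{eq:dual}, and~\eqref{eq:basic} gives
\[
\norm{r^\delta(T)}^2\le\delta^2\Bigl(1+\frac{CS^2}{(T-S)^2}\Bigr).
\]
Therefore $t_\delta\lesssim S$. If $t_\delta\ge S$, the rate follows from~\eqref{eq:error}. Otherwise $\norm{\dot\omega^\delta}\le\tau\delta$ on $(t_\delta,S)$, and the convexity of $\psi$ implies that
\[
\psi(e^\delta(t_\delta))-\psi(e^\delta(S))\le\ip{Fg^\delta(t_\delta)}{\omega^\delta(t_\delta)-\omega^\delta(S)}\le(\tau+1)\tau\delta^2S.
\]
The rate now follows from~\eqref{eq:psinoise} and~\eqref{eq:fenchel}.
\end{proof}

\section{Saturation}

We now show that the range of exponents in Theorem~\ref{th:rates} cannot be extended beyond $\nu_*(\kappa)$. In this section, $a$ is a maximiser in~\eqref{eq:K} and $E$ is the corresponding function~\eqref{eq:E}. We write $M$, $N$, $W$ for $M(E)$, $N(E)$, $W(E)$, and recall that $I(E)=1$.

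\subsection{A self-similar trajectory}

The convexity of the functional that we are going to construct depends on the autocorrelation
\[
Q(s):=\int_\R f(x)f(x+s)\,dx,\qquad f(x):=\mathrm e^{bx}E(\mathrm e^x).
\]
This function is smooth and even, and $0<Q\le Q(0)=1$. We put $\zeta:=-Q''(0)>0$.

\begin{lemma}\label{le:corr}
For all $s>0$ we have $-Q'(s)\ge\zeta\,Q(s)\tanh s$.
\end{lemma}

\begin{proof}
The function $f$ is the convolution of $\rho$ with $\exp(nx/2-\mathrm e^x)$. The autocorrelation of the latter function is a multiple of $Q_0(s):=\cosh(s/2)^{-n}$. Hence $Q$ is a multiple of $Q_0*P$ with $P:=\rho*\rho$. Convolution preserves log-concavity~\cite{BraLie}, and $P$ is even. Thus $j:=-P'/P$ is non-negative and non-decreasing on $(0,\infty)$.

Fix $s>0$ and let $\vartheta(\sigma):=\tanh(s/2)\tanh(\sigma/2)$. Then
\[
Q_0(\sigma\pm s)=Q_0(s)Q_0(\sigma)(1\pm\vartheta)^{-n}.
\]
Denote by $\mathbb E$ the mean over $\sigma\in(0,\infty)$ with a probability density proportional to $Q_0P$. As $Q'$ is the same multiple of $Q_0*P'$, we find that
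\[
-\frac{Q'(s)}{Q(s)}=\frac{\mathbb E[jA_-]}{\mathbb E[A_+]},\qquad A_\pm:=(1-\vartheta)^{-n}\pm(1+\vartheta)^{-n}.
\]
Dividing by $s$ and letting $s\to0$, we obtain $\zeta=\frac n2\mathbb E[j\tanh(\sigma/2)]$.

Both $A_+$ and $A_-/A_+=\tanh(n\artanh\vartheta)$ are positive and increasing in $\sigma$. Chebyshev's inequality for monotone functions therefore gives $\mathbb E[jA_-]\ge\mathbb E[jA_-/A_+]\,\mathbb E[A_+]$. Since $\tanh$ is concave on $[0,\infty)$ and $n\le2$, we have
\[
\frac{A_-}{A_+}\ge\frac n2\tanh(2\artanh\vartheta)=\frac n2\,\frac{2\vartheta}{1+\vartheta^2}\ge\frac n2\tanh\frac\sigma2\,\tanh s,
\]
and the assertion follows.
\end{proof}

Let $H:=L^2((0,\infty),\lambda^\beta d\lambda)$. To a profile $\varphi$ we associate the curves in $H$ given by
\[
x_\varphi(t)(\lambda):=\varphi(\lambda t),\qquad y_\varphi(t)(\lambda):=-\varphi'(\lambda t).
\]
They satisfy $\dot x_\varphi=-\lambda y_\varphi$. If $F^*F$ is multiplication by $\lambda$, this is the error equation $\dot e=-F^*Fg$ of the flow.

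For a pair of $C^1$-curves $x$, $y\colon[t_0,\infty)\to H$ tending to zero at infinity, we put
\[
[x,y]_{t_0}:=\sup_{t\ge t_0}t^{\nu+1}\bigl(\norm{\dot x(t)}+\norm{\dot y(t)}\bigr),\qquad
q(t):=-\int_t^\infty\ip y{\dot x}.
\]
In particular,
\begin{equation}\label{eq:profilenorm}
[x_\varphi,y_\varphi]_{t_0}=\norm{\lambda\varphi'}_H+\norm{\lambda\varphi''}_H
\end{equation}
for every $t_0>0$, and this is finite for $\varphi=E$. The next lemma provides the inequalities that are needed for $q(t)$ and $y(t)$ to be the value and a subgradient at $x(t)$ of a convex function with quadratic bounds.

\begin{lemma}\label{le:curve}
Let $\kappa>K(\nu)$. Then there are $\eta>0$ and $0<m<L$ with $L/m=\kappa$ such that the following holds. If $t_0>0$ and $[x-x_E,y-y_E]_{t_0}\le\eta$, then, for all $t$, $t'\ge t_0$,
\begin{gather}
q(t)\ge\frac1{2L}\norm{x(t)}^2,\qquad\ip{x(t)}{y(t)}-q(t)\ge\frac m2\norm{y(t)}^2,\label{eq:int1}\\
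G(t,t'):=q(t)-q(t')-\ip{y(t')}{x(t)-x(t')}\ge0.\label{eq:int2}
\end{gather}
\end{lemma}

\begin{proof}
We first prove strict versions of these inequalities for $(x,y)=(x_E,y_E)$. For this pair, the quantities $\norm x^2$, $\norm y^2$, $q$, and $\ip xy-q$ are equal to $t^{-2\nu}$ times
\[
M,\qquad N,\qquad\Psi:=\frac W{2\nu},\qquad\Psi^*:=b-\Psi,
\]
respectively. By Lemma~\ref{le:hardy} we have $\Lambda_\nu(a')\le N+M+a'W$ for all $a'>0$, with equality at $a'=a$. Thus $\Lambda_\nu'(a)=W$. With $\ell=\ell_\nu(a)$, the first order condition for the maximiser $a$ becomes $W(2\ell-a\nu)=\nu\beta\ell$. Consequently,
\[
\Psi=\frac{b\ell}{2\ell-a\nu}>0,\qquad
\Psi^*=\frac{b(\ell-a\nu)}{2\ell-a\nu}>0,\qquad
N+M=\beta\ell-aW=\frac{2\beta K(\nu)}{2\ell-a\nu}.
\]
It follows that
\[
NM\le\tfrac14(N+M)^2=4K(\nu)\Psi\Psi^*<4\kappa\Psi\Psi^*.
\]
We can therefore choose $L>M/(2\Psi)$ and $m<2\Psi^*/N$ with $L/m=\kappa$. Then both inequalities in~\eqref{eq:int1} hold with a margin $ct^{-2\nu}$ for some $c>0$.

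Next we show that, for some $c>0$,
\begin{equation}\label{eq:gap}
G(t,t')\ge c\bigl(t^{-\nu}-(t')^{-\nu}\bigr)^2.
\end{equation}
By homogeneity we may take $t'=1$. With $s=\log t$, a change of variables gives $\ip{y_E(1)}{x_E(t)}=t^{-b}(bQ+Q')(s)$. Thus
\begin{align*}
G(t,1)&=\Psi t^{-2\nu}+\Psi^*-t^{-b}(bQ+Q')(s),\\
\partial_tG(t,1)&=t^{-2-\beta}\bigl(t^{1+b}B(s)-W\bigr),\qquad B:=b^2Q-Q''.
\end{align*}
The function $B$ is the autocorrelation of $f'-bf$. Hence it is even and satisfies $\lvert B\rvert\le B(0)=b^2+\zeta=W$. This shows that $\partial_tG(t,1)<0$, and thus $G(t,1)>0$, for $t<1$. It also shows that $\partial_tG(1,1)=0$ and $\partial_t^2G(1,1)=(1+b)W>0$.

Let now $t>1$. If $(bQ+Q')(s)\le0$, then clearly $G(t,1)>0$. Otherwise, Lemma~\ref{le:corr} and $Q\le1$ give $(bQ+Q')(s)\le b-\zeta\tanh s$, and hence
\[
G(t,1)\ge b-(b^2+\zeta)\frac{1-\mathrm e^{-(1+2b)s}}{1+2b}-\mathrm e^{-bs}(b-\zeta\tanh s).
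\]
The right hand side is affine in $\zeta$, and $0<\zeta<b(1+b)$ because $\Psi<b$. Its values at $\zeta=0$ and at $\zeta=b(1+b)$ are
\[
b^2\Bigl(\frac{1-\mathrm e^{-bs}}b-\frac{1-\mathrm e^{-(1+2b)s}}{1+2b}\Bigr)
\quad\text{and}\quad
b(1+b)\mathrm e^{-bs}\Bigl(\tanh s-\frac{1-\mathrm e^{-(1+b)s}}{1+b}\Bigr).
\]
Both are positive, since $(1-\mathrm e^{-cs})/c$ decreases in $c$ and $\tanh s>1-\mathrm e^{-s}$. Thus $G(t,1)>0$ for all $t\ne1$. The quotient $G(t,1)/(t^{-\nu}-1)^2$ has a positive limit at $t=1$, and it tends to $\Psi$ as $t\to0$ and to $\Psi^*$ as $t\to\infty$. This proves~\eqref{eq:gap}.

Finally, for a general pair of curves we have
\[
G(t,t')=\int_{t'}^t\ip{y(r)-y(t')}{\dot x(r)}\,dr.
\]
A perturbation of size $\eta\le1$ therefore changes $G(t,t')$ by at most $C\eta(t^{-\nu}-(t')^{-\nu})^2$. It changes the terms in~\eqref{eq:int1} by at most $C\eta t^{-2\nu}$. Here $C$ is independent of $t_0$, and so the assertion holds for small $\eta$.
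\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th:sat}
Let $\kappa>1$ and $\nu_*(\kappa)<\nu<1$. Let $F$ be compact with infinitely many positive singular values $\sigma_1\ge\sigma_2\ge\dots$ satisfying $\sigma_{j+1}/\sigma_j\to1$. Fix one of the three methods and, for the iterations, a step size $h>0$. Then there exist $u^\dagger\in U$ and $\Reg\colon U\to[0,\infty)$ with the following properties:
\begin{itemize}
\item The functional $\Reg$ is strongly convex, has a Lipschitz continuous gradient, and satisfies~\eqref{eq:cond} for all $u\in U$. For the linearised iteration, the restriction $h\norm F^2\le\mu$ holds.
\item The gradient $\xi^\dagger=\nabla\Reg(u^\dagger)$ is a finite linear combination of singular vectors of $F$, and thus lies in the range of every power of $F^*F$.
\item For exact data we have $\norm{u(t)-u^\dagger}\sim(1+t)^{-\nu}$ at all grid times.
\item There is $c>0$ such that for every small $\delta>0$ there are data with $\norm{v^\delta-v^\dagger}\le\delta$ and
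\[
\norm{u^\delta(t)-u^\dagger}\ge c\,\delta^{\frac{2\nu}{2\nu+1}}\qquad\text{for all grid times }t.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Corollary~\ref{co:nu} we have $\kappa>K(\nu)$. Take $m$, $L$, and $\eta$ from Lemma~\ref{le:curve}, where we may assume that $\eta\le\nu\sqrt N$.

\emph{Step 1: The trajectory.}
Near zero, the $j$-th derivative of $E$ is $O(z^{1-\beta-j})$, and $\beta<1$. Cutting off $E$ and using~\eqref{eq:profilenorm}, we thus find $\varphi\in C_c^\infty(0,\infty)$ with $[x_\varphi-x_E,y_\varphi-y_E]_{t_0}\le\eta/4$ for all $t_0$.

Let $\lambda_1>\lambda_2>\dots$ be the distinct positive eigenvalues of $F^*F$, and choose a unit eigenvector for each of them. We identify the $j$-th of these vectors with the normalised indicator function of $(\lambda_{j+1},\lambda_j]$ in $H$. This identifies a closed subspace of $U$ isometrically with a subspace of $H$. On it, $F^*F$ acts as multiplication by the function $\bar\lambda$ that equals $\lambda_j$ on $(\lambda_{j+1},\lambda_j]$. We set $\bar\lambda=\lambda$ for $\lambda>\lambda_1$. By assumption, $\bar\lambda/\lambda\to1$ as $\lambda\to0$.

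For large $t$ define $X(t):=\varphi(\bar\lambda t)$. For the flow let $Y(t):=-\varphi'(\bar\lambda t)$. For the iterations let $Y(t)$ be the mean of $-\varphi'(\bar\lambda t')$ over $t'\in[t-h,t]$ in the Bregman case, and over $t'\in[t,t+h]$ in the linearised case. Then $X(t)$ and $Y(t)$ are finite linear combinations of singular vectors, and
\begin{equation}\label{eq:dyn}
X(t_0+t)=X(t_0)-F^*F\int_0^tY(t_0+\hat s)\,ds
\end{equation}
for all large $t_0$ and all grid times $t$.

As $t\to\infty$, the functions $t(\dot X-\dot x_\varphi)(t)$ and $t(\dot Y-\dot y_\varphi)(t)$ tend to zero uniformly in $\lambda$. They are supported in an interval $(0,C/t)$, whose measure is $O(t^{-2\nu})$. We can therefore fix $t_0$ such that
\[
[X-x_E,Y-y_E]_{t_0}\le\eta/2.
\]
In particular, $\norm{Y(t)-y_E(t)}\le\frac12\norm{y_E(t)}$, and so $\norm{Y(t)}\sim t^{-\nu}$ for $t\ge t_0$.

\emph{Step 2: The regularisation term.}
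Put $y:=Y-\eps X$ and $x:=X-\eps y$. For some small $\eps>0$, which depends only on $\nu$ and $\kappa$, the pair $(x,y)$ satisfies the assumption of Lemma~\ref{le:curve}. Define on $U$ the convex function
\[
\psi_0(e):=\max\Bigl\{\frac{\norm e^2}{2L},\ \sup_{t\ge t_0}\bigl(q(t)+\ip{y(t)}{e-x(t)}\bigr)\Bigr\}.
\]
The second inequality in~\eqref{eq:int1} gives $\psi_0(e)\le\norm e^2/(2m)$. The first one, together with~\eqref{eq:int2}, gives $\psi_0(x(t))=q(t)$, and hence $y(t)\in\partial\psi_0(x(t))$. The function
\[
\psi(e):=\frac\eps2\norm e^2+\min_{e'\in U}\Bigl(\psi_0(e')+\frac{\norm{e-e'}^2}{2\eps}\Bigr)
\]
is strongly convex, and its gradient is Lipschitz continuous with constant $\eps+1/\eps$. Because $X=x+\eps y$, we have
\[
\nabla\psi(X(t))=\eps X(t)+y(t)=Y(t)\qquad\text{for }t\ge t_0.
\]
Moreover,
\[
\Bigl(\eps+\frac1{L+\eps}\Bigr)\frac{\norm e^2}2\le\psi(e)\le\Bigl(\eps+\frac1{m+\eps}\Bigr)\frac{\norm e^2}2,
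\]
and the ratio of the two constants is at most $\kappa$.

We now set $\xi^\dagger:=-X(t_0)$, $u^\dagger:=-Y(t_0)$, and
\[
\Reg(u):=\psi^*(u-u^\dagger)+\ip{\xi^\dagger}{u-u^\dagger}+\psi(-\xi^\dagger).
\]
This functional is non-negative and strongly convex, has a Lipschitz continuous gradient, and satisfies~\eqref{eq:cond} globally with ratio at most $\kappa$. Since $\nabla\Reg^*(\xi)=u^\dagger+\nabla\psi(\xi-\xi^\dagger)$, the identity~\eqref{eq:dyn} shows that $\omega(t)=-F\int_0^tY(t_0+\hat s)\,ds$ solves~\eqref{eq:method} for exact data. Thus $u(t)-u^\dagger=Y(t_0+t)$ at all grid times.

The modulus of strong convexity $(\eps+1/\eps)^{-1}$ does not depend on $h$. To meet the step size restriction, we carry out the construction for the step size $h/c$ with large $c$, and then replace $\Reg$ by $c\Reg$. With step size $h$, this functional produces the same sequence of iterates. This proves the first three assertions.

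\emph{Step 3: Noisy data.}
Let $T$ be large and such that $T/4$ is a grid time. Let $z$ be an eigenvector of $F^*F$ with eigenvalue $\sigma_j^2$ and norm $\norm z=\eps_1T^{-\nu}$, where $j$ and $0<\eps_1\le1$ will be chosen below. We consider the data $v^\delta=F\tilde u$ with $\tilde u:=u^\dagger+z$. The constants in the following estimates are independent of $T$, $j$, and $\eps_1$.

Let $d:=\omega^\delta-\omega$ and $k(t):=u^\delta(\hat t)-u(\hat t)$, so that $\dot d=-F(k-z)$. If $L_0$ is the Lipschitz constant of $\nabla\Reg$, then
\begin{align*}
\frac12\frac d{dt}\norm d^2&=-\ip{F^*d(\hat t)}{k-z}+(t-\hat t)\norm{F(k-z)}^2\\
&\le-\mu\norm k^2+L_0\norm k\norm z+(t-\hat t)\norm{F(k-z)}^2.
\end{align*}
The last term can be positive only for the linearised iteration, and then its mean over a step is at most $\frac\mu2\norm{k-z}^2$. Integrating and applying Young's inequality, we obtain $\int_0^{2T}\norm k^2\,dt\lesssim T\norm z^2$. Hence there are grid times $t_1\in[T/4,T/2]$ and $t_2\in[T,2T]$ with $\norm{u^\delta(t_i)-u(t_i)}\lesssim\norm z$. For all sufficiently small $\eps_1$, it follows that
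\[
\norm{u^\delta(t_i)-\tilde u}\sim T^{-\nu}\qquad\text{for }i=1,2.
\]

The quantity $\Phi(\omega^\delta(t))+\Reg(\tilde u)$ is a Bregman distance between $\tilde u$ and $u^\delta(t)$, and is thus comparable to $\norm{u^\delta(t)-\tilde u}^2$. By~\eqref{eq:descent} it is non-increasing. Therefore $\norm{u^\delta(t)-\tilde u}\gtrsim T^{-\nu}$ for $t\le t_2$. We fix $\eps_1$ so small that this implies
\[
\norm{u^\delta(t)-u^\dagger}\ge\norm z\qquad\text{for all grid times }t\le T.
\]
For $t\ge T$, the estimate~\eqref{eq:descent} with $S=t_1$ gives
\[
\norm{F(u^\delta(t)-\tilde u)}\le C_1T^{-\nu-1/2}.
\]
As $T$ is large and $\sigma_{j+1}/\sigma_j\to1$, we can choose $j$ such that $2C_1\le\eps_1\sigma_j\sqrt T\le4C_1$. The component of $u^\delta(t)-\tilde u$ in the direction of $z$ then has length at most $\norm z/2$, and so
\[
\norm{u^\delta(t)-u^\dagger}\ge\norm z/2\qquad\text{for all grid times }t\ge T.
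\]
Finally, $\norm{v^\delta-v^\dagger}=\sigma_j\norm z\le4C_1T^{-\nu-1/2}$. Given a small $\delta$, we take the smallest admissible $T$ for which this bound is at most $\delta$. Then $\norm z\sim\delta^{2\nu/(2\nu+1)}$, which completes the proof.
\end{proof}

\begin{remark}
In the terminology of~\cite{Gra20}, the functional in Theorem~\ref{th:sat} is $2$-convex and $2$-coconvex. For such functionals and $\xi^\dagger\in\range F^*F$, it is shown there that the Tikhonov solution with parameter $\alpha$ satisfies
\[
\norm{u_\alpha^\delta-u^\dagger}^2\lesssim\frac{\delta^2}\alpha+\alpha^2
\]
as long as $\delta^2/\alpha$ is bounded. This gives the rate $\delta^{2/3}$, whereas the exponent $2\nu/(2\nu+1)$ in Theorem~\ref{th:sat} is smaller than $2/3$. For large $\kappa$, it can be taken arbitrarily close to $1/2$.
\end{remark}

\begin{remark}\label{re:geometric}
The loss accumulates over many steps and can be reduced by taking few, large ones. Assume that the data are exact, that~\eqref{eq:cond} holds globally, and that $w_0=Fz_0$, which corresponds to $\nu=1$. A Bregman step of size $h_k$ starting from $w_k=Fz_k$ minimises
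\[
\psi^*(g)+\frac{h_k}2\norm{F(g-z_k/h_k)}^2.
\]
Comparison with $g=z_k/h_k$ gives $h_k\norm{g_{k+1}}\le\sqrt\kappa\norm{z_k}$, and we can take $z_{k+1}=z_k-h_kg_{k+1}$. For $h_k=c^k$ with $c>1$, the error at time $t=h_0+\dots+h_k$ is thus $O(t^{-1+\log(1+\sqrt\kappa)/\log c})$. The exponent approaches $-1$ as $c\to\infty$.
\end{remark}

\section{Examples}

We apply the results to three types of regularisation terms.

\subsection{Twice differentiable regularisation terms}

The methods do not depend on the inner product of $U$, but the number $\kappa$ does. This freedom removes almost all of the loss if $\Reg$ has a second order expansion at the true solution.

\begin{corollary}\label{co:C2}
Assume that $\Reg$ is strongly convex and that
\[
\D_{\xi^\dagger}(u^\dagger+g,u^\dagger)=\tfrac12\ip{Ag}g+o(\norm g^2)\qquad\text{as }g\to0
\]
for a bounded self-adjoint operator $A$. If~\eqref{eq:source} holds for some $1/2<\nu<1$, then so do the conclusions of Theorem~\ref{th:rates}.
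\end{corollary}

\begin{proof}
We have $A\ge\mu$, so $\ip{A\,\cdot}\cdot$ is an equivalent inner product. With respect to it, $\Reg$ is strongly convex and $\kappa$-conditioned for every $\kappa>1$. The functional $\Phi$ is unchanged, and the step size restriction entered Theorem~\ref{th:rates} only through the Lipschitz constant of $\nabla\Phi$. The operator $FF^*$ is replaced by the comparable operator $FA^{-1}F^*$. By the Heinz inequality, the range of its $b$-th power is unchanged, as $b<1/2$. It remains to recall that $\nu_*(\kappa)\to1$ as $\kappa\to1$.
\end{proof}

\subsection{Huber regularisation}

Let $\phi(s)=s^2/2$ for $\lvert s\rvert\le1$ and $\phi(s)=\lvert s\rvert-1/2$ otherwise, and consider on $\ell^2$ the functional
\[
\Reg(u)=\sum_i\phi(u_i)+\frac\mu2\norm u^2.
\]
If no coefficient of $u^\dagger$ has modulus one, then $\Reg$ is quadratic near $u^\dagger$, and Corollary~\ref{co:C2} applies.

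For the corresponding integral functional on $L^2(\Omega)$, the Bregman distance need not have a second order expansion, since perturbations of small norm can take large values. However,~\eqref{eq:cond} always holds with $m=\mu$ and $L=1+\mu$. The source condition~\eqref{eq:source} therefore implies the rate~\eqref{eq:rate} for
\[
\frac12<\nu<\nu_*\Bigl(1+\frac1\mu\Bigr).
\]
As $\mu\to0$, the length of this interval decreases only like $\pi^2/\log^2\mu$.

\subsection{An asymmetric quadratic term}

The functional in Theorem~\ref{th:sat} is adapted to the operator. Early saturation also occurs for a simple separable term. Let $U=\ell^2(\Z^2)$ and let $F$ be the discrete gradient. This operator is injective with non-closed range, and $F^*F=-\Delta$ with the discrete Laplacian $\Delta$. For a finitely supported $z_0$ we put $\xi^\dagger=\Delta z_0$ and
\[
\Reg(u)=\frac12\norm{u_+}^2+\frac1{2\kappa}\norm{u_-}^2+\ip{\xi^\dagger}u,\qquad u^\dagger=0.
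\]
Then $\Reg$ is $\kappa$-conditioned and~\eqref{eq:source} holds with $\nu=1$. For exact data, the error of Tikhonov regularisation is thus $O(\alpha)$.

\begin{proposition}
For every $1/2<\nu<1$ there are $\kappa$ and $z_0$ such that the inverse scale space flow with exact data does not satisfy $\norm{u(t)}=O(t^{-\nu})$.
\end{proposition}

\begin{proof}
The function $z(t):=z_0-\int_0^tu$ satisfies $e=-\Delta z$. Since $u=\min\{e,\kappa e\}$, we obtain
\begin{equation}\label{eq:baren}
\dot z=\max\{\Delta z,\kappa\Delta z\}.
\end{equation}
This is a lattice version of Barenblatt's equation of elasto-plastic filtration, whose anomalous decay is well known~\cite{KPV}. We construct a subsolution.

Let $0<s<\nu-1/2$ and $0<\eps<s/20$, and put $Z(x):=(1+\lvert x\rvert^2)^{-\eps}-1/2$ for $x\in\R^2$. The continuous Laplacian of $Z$ is
\[
\Delta_xZ=4\eps(1+\lvert x\rvert^2)^{-\eps-2}(\eps\lvert x\rvert^2-1)\ge-4\eps,
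\]
and $-\frac12x\cdot\nabla Z\le\eps$. Hence the inequality
\[
-sZ-\tfrac12x\cdot\nabla Z<\max\{\Delta_xZ,\kappa\Delta_xZ\}
\]
holds wherever $Z\ge1/4$. On the compact set $\{0\le Z\le1/4\}$ we have $\lvert x\rvert^2\ge(4/3)^{1/\eps}-1>1/\eps$, and thus $\Delta_xZ>0$. For large $\kappa$, the inequality therefore holds on all of $\{Z\ge0\}$.

Since it is strict, Taylor's formula shows that
\[
\underline z_i(t):=(t_0+t)^{-s}Z\bigl(i/\sqrt{t_0+t}\bigr)_+,\qquad i\in\Z^2,
\]
is a subsolution of~\eqref{eq:baren} wherever it is positive, provided that $t_0$ is large. Where it vanishes, we have $\dot{\underline z}_i=0\le(\Delta\underline z)_i$ for almost all $t$. We take $z_0=\underline z(0)$. The positive part $y=(\underline z-z)_+$ then satisfies $y(0)=0$ and $\dot y_i\le4\kappa\sup_jy_j$, so it vanishes by Gronwall's lemma. Consequently,
\[
\norm{z_0}+\int_0^t\norm u\ge\norm{z(t)}\ge\norm{\underline z(t)}\gtrsim t^{1/2-s}.
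\]
As $1/2-s>1-\nu$, this excludes the estimate $\norm{u(t)}=O(t^{-\nu})$.
\end{proof}

\section{Conclusion}

We have determined how far fractional source conditions control the accuracy of the Bregman iteration, its linearisation, and the inverse scale space flow, if the regularisation term is strongly convex and $\kappa$-conditioned at the true solution. The classical rates persist beyond the order $\nu=1/2$, and the discrepancy principle attains them. On the whole class they end at $\nu_*(\kappa)<1$. The classical ranking of Tikhonov regularisation and these iterative methods is thus reversed in the worst case, however close $\kappa$ is to one.

Several questions are left open. The first is whether the rate~\eqref{eq:rate} holds at $\nu=\nu_*(\kappa)$. Also, our number $\kappa$ describes $\Reg$ at the true solution only. If one bounds instead the global ratio of the smoothness and convexity constants, then Theorem~\ref{th:rates} still applies, but the exact threshold for this smaller class may be larger.

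Next, the results of~\cite{Gra20} include $p$-convex and $q$-coconvex terms with exponents different from $2$, such as powers of $\ell^p$-norms. Our argument uses quadratic bounds in an essential way and does not cover them. Finally, Remark~\ref{re:geometric} suggests that geometrically growing step sizes have a qualification between $\nu_*(\kappa)$ and $1$. Its exact value, and the corresponding value for accelerated methods, remain to be found.

\end{document}
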